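# Exact risk curves of signSGD over long horizons: sharp rates, intrinsic dimension and non-Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD is widely used as a tractable stand-in for Adam. For linear regression with Gaussian data in dimension $d$, Xiao, Marshall, Agarwala and Paquette showed that its risk follows an SDE and an ODE up to time $T$, with error $d^{-1/6+o(1)}e^{CT}$. Their theorem needs batch size one, along with spectral and resolvent conditions on the covariance. For delocalized initializations, we reduce the error to $n^{-1/2}$ times logarithmic factors, where $n\le d$ is an intrinsic dimension. The exponent $1/2$ is optimal. The bound holds at any fixed batch size and for every positive definite covariance over nearly $n^2$ steps. It holds for stretched-exponentially many steps if rescaling the features makes the covariance well conditioned. We also prove that the same curves describe non-Gaussian data when each feature mixes many independent sources, and that they need an explicit correction when the features themselves are independent.

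## 1 Introduction

Large models are usually trained with coordinate-wise adaptive methods. Much of the behavior of these methods has been attributed to the sign of the gradient (Balles & Hennig, 2018; Kunstner et al., 2023). This makes signSGD (Bernstein et al., 2018) a natural object for an exact theory.

Xiao et al. (2025) gave such a theory for high-dimensional linear regression. They introduced an SDE, signHSGD, and a system of ODEs, signODE, and proved that both approximate the risk of signSGD. Their error bound is never better than $d^{-1/6}$, and it becomes vacuous after $O(d\log d)$ steps. They also name two open directions: replacing the ambient dimension by an intrinsic one, and treating non-Gaussian data.

We strengthen their theorem and address both directions. Our contributions are as follows.

- We bound the error by $n^{-1/2}$, up to logarithms, plus an explicit term for the initialization. The bound has no exponential factor in time, needs no resolvent condition, and covers minibatches (Section 3).
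- We show that both terms are necessary up to logarithms (Section 3).
- We prove that signODE is universal for linear mixtures of independent symmetric sources. For unmixed features it fails in general, and we find the correct limit (Section 5).

For SGD (Collins-Woodfin & Paquette, 2023) and clipped SGD (Marshall et al., 2024), errors close to $d^{-1/2}$ are known on bounded horizons. We take the use of an intrinsic dimension from the latter work. In both cases the mean update under Gaussian data is exactly parallel to the gradient, whereas for signSGD it is nonlinear in each coordinate. Kim et al. (2026) rederive signODE from a one-step expansion, without a spectral lower bound, and extract scaling laws from it. Compagnoni et al. (2025) and Wang et al. (2026) study other SDE models of signSGD. To our knowledge, none of these works improves the pathwise bound of Xiao et al. Gheissari & Jagannath (2025) prove universality for SGD from delocalized initializations.

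## 2 Problem Setup

We study one-pass signSGD with batch size $b$:
$$\theta_{k+1}=\theta_k-\gamma_k\,\sigma(g_{k+1}),\qquad g_{k+1}=\frac1b\sum_{l=1}^b\big(\langle x_{k+1}^{(l)},\theta_k\rangle-y_{k+1}^{(l)}\big)x_{k+1}^{(l)}.$$
Here $\sigma$ is the entrywise sign and all samples are i.i.d.

**Assumption 1.** The data are $x\sim N(0,K)$ with $K\in\mathbb R^{d\times d}$ positive definite. The targets are $y=\langle x,\theta_*\rangle+\epsilon$, with $\epsilon$ independent of $x$.

Write $v=\theta-\theta_*$ and $\mathcal R(\theta)=\frac12v^{\top}Kv$ for the risk. Set
$$D=\operatorname{diag}(K)^{1/2},\qquad \overline K=D^{-1}K,\qquad K_\sigma=\arcsin(D^{-1}KD^{-1}),$$
where $\arcsin$ acts entrywise. We work with the symmetrized quantities
$$H=D^{-1/2}KD^{-1/2},\qquad \Sigma=\tfrac2\pi D^{1/2}K_\sigma D^{1/2},\qquad w=D^{1/2}v.$$
Then $H$ is similar to $\overline K$, $\mathcal R=\frac12w^\top Hw$, and $\operatorname{tr}H=\operatorname{tr}\Sigma=\operatorname{tr}D$. The power series of $\arcsin$ and the Schur product theorem give $\Sigma\succeq\frac2\pi H$.

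Fix a constant $L\ge1$.

**Assumption 2.** For some $n\ge2$, we have $\|H\|\le1$ and $\operatorname{tr}H\le n$. The learning rates are $\gamma_k=\eta_{k/n}/n$, where $\eta_t\in[0,L]$ is constant on each interval $[k/n,(k+1)/n)$. The initialization is deterministic and $\mathcal R(\theta_0)\le L$.

The condition on $H$ is only a normalization. Replacing $(K,v,\gamma)$ by $(\alpha^2K,v/\alpha,\gamma/\alpha)$ preserves the risk and multiplies $H$ by $\alpha$. We may therefore take $n$ to be the *intrinsic dimension* $\operatorname{tr}\overline K/\lambda_{\max}(\overline K)$. The choice $n=d$ is also admissible and gives the scaling of Xiao et al. Random initializations are handled by conditioning.

Let $\boldsymbol\epsilon\in\mathbb R^b$ collect the noise of one batch. Put $\epsilon_b=\langle\boldsymbol\epsilon,\omega\rangle$, with $\omega$ independent and uniform on the unit sphere.

**Definition 1.** The noise is *regular* with slope $f_0\ge0$ if $\mathbb P(|\epsilon_b|\le t)=f_0t+O(t^3)$ uniformly in $t\ge0$.

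Xiao et al. assume a $C^2$ density near $0$. Such noise is regular, and $f_0>0$ unless $b=1$ and the density vanishes at $0$ (Lemma 1). That exceptional case is covered in Appendix A.4.

**Assumption 3.** One of the following holds on the horizon $[0,T]$.

1. The noise is regular with $f_0>0$.
2. The curve $R_t$ defined in (2) satisfies $R_t\ge1/L$. If $\epsilon=0$ almost surely, then also $\eta_t\ge1/L$.

The second alternative permits any noise law. Throughout, $c,C,C_0$ are positive constants depending only on $L$, $b$ and the law of $\epsilon$. In particular, they do not depend on $K,d,n$ or $T$.

## 3 signHSGD

Let $Z$ be standard normal, let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^b$, and let $N_b=\mathbb E\chi/\mathbb E|Z|$. Define
$$a(R)=\frac{2N_b}{\pi\sqrt{2R}}\;\mathbb E\exp\Big(-\frac{\epsilon_b^2}{4R}\Big).$$
For regular noise, $a$ extends continuously to $R=0$. The next two objects are those of Xiao et al., with $n$ in place of $d$ and with the step function $\eta$ as schedule.

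**Definition 2 (signHSGD and signODE).** The process $\Theta_t$ solves
$$d\Theta_t=-\eta_t\,a(\mathcal R(\Theta_t))\,\overline K(\Theta_t-\theta_*)\,dt+\eta_t\sqrt{\frac{2K_\sigma}{\pi n}}\,d\mathbf B_t,\qquad\Theta_0=\theta_0.\tag{1}$$
Let $(\lambda_i,\mathbf u_i)$ be orthonormal eigenpairs of $H$, and put $\beta_i=\mathbf u_i^\top\Sigma\mathbf u_i/(2n)$. The deterministic equivalent is $R_t=\sum_ir_i(t)$, where
$$\dot r_i=-2\eta_t\,a(R_t)\lambda_ir_i+\eta_t^2\lambda_i\beta_i,\qquad r_i(0)=\tfrac12\lambda_i\langle\mathbf u_i,w_0\rangle^2.\tag{2}$$

Note that $\beta_i>0$ and $\sum_i\beta_i\le1/2$.

Let $\kappa$ be the infimum of the condition number of $WKW$ over positive diagonal matrices $W$. For $T>0$ and $\delta\in(0,1)$, set
$$\ell=\log\frac{dn(2+T)}{\delta},\qquad \Gamma=\min\big\{\sqrt{1+T},\ \sqrt\kappa\,\log(2+T)\big\},\qquad \iota=\sup_{0\le u\le C_0T}\big\|\overline Ke^{-u\overline K}v_0\big\|_\infty.$$
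The number $\iota$ measures how localized the initialization is. For diagonal $K$, $\iota^2/2$ is the largest contribution of one coordinate to the initial risk. We require
$$\Gamma\iota+\frac{(\Gamma+\ell)\,\ell}{\sqrt n}\le c.\tag{3}$$

**Theorem 1 (Main Theorem, part 1).** There are constants $c,C,C_0$ such that, under Assumptions 1–3 and (3), and for any coupling of the two processes,
$$\sup_{0\le t\le T}\big|\mathcal R(\theta_{\lfloor tn\rfloor})-\mathcal R(\Theta_t)\big|\le C\Big(\frac{\ell^2}{\sqrt n}+\Gamma\iota^2\Big)$$
with probability at least $1-2\delta$.

This follows by the triangle inequality from the deterministic version.

**Theorem 2 (Main Theorem, part 2).** Under the same hypotheses, each of the following holds with probability at least $1-\delta$:
$$\sup_{0\le t\le T}\big|\mathcal R(\theta_{\lfloor tn\rfloor})-R_t\big|\le C\Big(\frac{\ell^2}{\sqrt n}+\Gamma\iota^2\Big),\tag{4}$$
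$$\sup_{0\le t\le T}\big|\mathcal R(\Theta_t)-R_t\big|\le\frac{C\ell}{\sqrt n}.\tag{5}$$
For (5), condition (3) can be replaced by $\ell\le c\sqrt n$.

The main ingredient is a stability estimate for (2) whose constant depends on neither the horizon nor the spectrum (Lemma 6). Using a monotone drift to obtain bounds uniform in time is a classical idea; see Malrieu (2003). Applied directly, it would cost a power of $1/\lambda_{\min}(H)$. We avoid this by running Gronwall's argument along the spectrum, from slow modes to fast ones.

On a bounded horizon, neither term of (4) can be improved beyond logarithms.

**Theorem 3.** Let $K=I$, $n=d$, $b=1$, $\epsilon=0$, $\eta\equiv1$ and $T=1/4$. Let $v_0$ have $m$ entries equal to $m^{-1/2}$ and all others zero, so that $\iota^2=1/m$. There are absolute constants $c,m_0>0$ such that, for $m_0\le m\le d$, with probability at least $c$,
$$\sup_{0\le t\le T}\big|\mathcal R(\theta_{\lfloor tn\rfloor})-R_t\big|\ge c\,(n^{-1/2}+\iota^2).$$

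## 4 Comparing with the earlier error bound

We now specialize Theorem 2. The vectors $f_i=H^{1/2}D^{-1/2}\mathbf e_i$ have unit length, because $H_{ii}=D_{ii}$, and
$$\big(\overline Ke^{-u\overline K}v\big)_i=\big\langle f_i,\,e^{-uH}H^{1/2}w\big\rangle.\tag{6}$$
Statements about random $\theta_0$ below are made on the event $\mathcal R(\theta_0)\le L$.

**Rate.** Xiao et al. assume that $K$ has spectrum bounded above and below. They also assume that the coordinates of $(\overline K-z)^{-1}v_0$ are subgaussian at scale $d^{-1/2}$ for $|z|=2\|\overline K\|$. Cauchy's formula, Minkowski's inequality and a union bound then give $\iota\le e^{O(1+T)}\sqrt{\ell/d}$ outside probability $\delta$. For fixed $T$, Theorem 2 (or Appendix A.4) therefore improves their $d^{-1/6+o(1)}$ to $O(d^{-1/2}\log^2d)$. Their conditions on $\|K_\sigma\|$ and on the off-diagonal resolvent entries are not used.

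**Horizon.** Suppose $K^{1/2}v_0$ is a centered Gaussian vector with covariance at most $(L/n)I$. Then (6) has variance at most $L/n$ and is $\sqrt{2L}$-Lipschitz in $u$. A union bound over a grid gives $\iota\le C\sqrt{\ell/n}$ outside probability $\delta$. Provided $\ell\le cn^{1/4}$, the error is then at most $C\ell^2/\sqrt n$ in each of two regimes:

- for every $K$, when $1+T\le cn/\ell^2$;
- for every $T$, when $\kappa\le cn/\ell^4$.

If $\kappa$ is bounded and $d/\delta$ is polynomial in $n$, the error vanishes as long as $\log T=o(n^{1/4})$.

**Intrinsic dimension.** Every diagonal $K$ has $\kappa=1$. For $K=\operatorname{diag}(j^{-2\alpha})$ with $0<\alpha<1$, we can take $n\asymp d^{1-\alpha}$. Thus signSGD concentrates from a delocalized start even when $\alpha>1/2$, where $\operatorname{tr}K/\|K\|$ stays bounded.

**Label noise.** Suppose $\eta_t$, $R_0$ and $\operatorname{tr}(H^2)/n$ are bounded below. Summing (2) gives $\dot R_t\ge\eta_t(c-C\sqrt{R_t})$. Assumption 3(2) then holds for all $T$ and every noise law, including zero and discrete noise.

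## 5 Non-Gaussian data

We now take $b=1$ and $n=d$, and replace the Gaussian law in Assumption 1 by the following.

**Assumption 4.** The data are $x=Az$, where $A$ is $d\times d$ and $K=AA^\top$ has spectrum in $[1/L,L]$. The $z_j$ are independent and symmetric, with
$$\mathbb Ez_j^2=1,\qquad\mathbb Ez_j^4\le L,\qquad|\mathbb Ee^{itz_j}|\le(1+t^2/L)^{-1/2}.$$
For all $u\ge0$, the vectors $\overline Ke^{-u\overline K}v_0$ and $A^\top e^{-u\overline K}v_0$ have sup norm at most $L\ell/\sqrt d$.

This includes uniform sources, Laplace sources, and Student sources with more than four degrees of freedom.

**Theorem 4.** Under Assumptions 2, 3(2) and 4, suppose $\ell\le cd^{1/8}$.

1. If $\max_i\sum_jA_{ij}^4\le L/d$, then with probability at least $1-\delta$,
$$\sup_{0\le t\le T}\big|\mathcal R(\theta_{\lfloor td\rfloor})-R_t\big|\le C\ell^2/\sqrt d.$$
2. If $A=I$ and the $z_j$ are i.i.d., the same bound holds when $R_t$ is defined, also in Assumption 3, with $\mu a$ in place of $a$. Here $\mu=\sqrt{\pi/2}\;\mathbb E|z_1|$.

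For instance, let $A$ be a normalized Hadamard matrix in part 1. Both parts then have $K=I$ and may use the same sources. The mixed features follow the Gaussian curve. The unmixed ones have their descent term multiplied by $\mu\approx1.09$ for uniform sources and by $\mu\approx0.89$ for Laplace sources.

## 6 Discussion

The curves of Xiao et al. are accurate at the scale of the random fluctuations, and they remain so long after the initial transient. For non-Gaussian data, their validity depends on the basis in which the sign is taken.

Several questions remain open. When both $\kappa$ and $T$ exceed $n$, we control signHSGD but not signSGD. Our constants depend on $b$, so growing batches are not covered. Finally, Theorem 3 shows that a localized initialization requires a different limit, which we have not derived.

## Overview of supplementary material

Appendix A proves Theorem 2. It uses the deterministic Lemma 6, which is proved in Appendix B and relies only on Lemma 2. Appendices C and D prove Theorems 3 and 4. We write $\mathbb E_k$ for expectation given the first $k$ batches, $\|\cdot\|_*$ for the trace norm, and $\phi$ for the standard normal density.

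## A Proof of Main Theorem

### A.1 Approximation of the conditional updates

**Lemma 1.** If $\epsilon$ has a $C^2$ density near $0$, it is regular. Moreover $f_0>0$ if $b\ge2$ or the density is positive at $0$.

*Proof.* For $b=1$ this is Taylor's theorem. For $b\ge2$, let $F(x)=\mathbb P(|\omega_1|\le x)$. Then $F(x)=c_bx+O(x^3)$ on $[0,\infty)$ with $c_b>0$, and $\mathbb P(|\epsilon_b|\le t)=\mathbb EF(t/\|\boldsymbol\epsilon\|)$.

Average the density of $\boldsymbol\epsilon$ over small spheres. The linear term cancels, so near $r=0$ the density of $\|\boldsymbol\epsilon\|$ is a multiple of that of $\chi$, plus $O(r^{b+1})$. Hence the law of $\|\boldsymbol\epsilon\|$ is $\alpha\operatorname{law}(\chi)+\nu$, with $\nu$ a finite signed measure and $\int r^{-3}|\nu|(dr)<\infty$. The first part contributes $\alpha\mathbb P(|Z|\le t)$, and the second contributes $c_bt\int r^{-1}d\nu+O(t^3)$. Fatou's lemma gives $f_0\ge c_b\mathbb E\|\boldsymbol\epsilon\|^{-1}>0$. ∎

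Define the odd function $h(t)=\mathbb E\sigma(t-\epsilon_b)$. For regular noise, $h(t)=f_0t+\tilde h(t)$ with $|\tilde h(t)|\le C|t|^3$. Integrating first over $Z$ gives
$$\Psi(s):=s\,a(s^2/2)=\frac{2N_b}\pi\,\mathbb Ee^{-\epsilon_b^2/2s^2}=\mathbb E\chi\cdot\mathbb E[Zh(sZ)].\tag{7}$$

**Lemma 2.** There is a compact interval $\mathcal I\subset[0,C]$ containing every nonnegative number within $1/(2L)$ of some $R_t$, $t\le T$. On $\mathcal I$, the function $a$ is $C$-Lipschitz and $c\le a\le C$. There is also $\varsigma\ge0$ with $\varsigma+\eta_t\ge c$ and
$$(x-y)\big(x\,a(x^2)-y\,a(y^2)\big)\ge\varsigma(x-y)^2\qquad(x,y\ge0,\ x^2,y^2\in\mathcal I).\tag{8}$$

*Proof.* On $(0,\infty)$, the function $\Psi$ is smooth, positive and nondecreasing. Its derivative is positive unless $\epsilon=0$ almost surely.

We first bound $R_t$. Suppose its maximum $R^*$ on a compact time interval exceeds $L$ and is attained at $t_1$. Let $t_0<t_1$ be the last earlier time with $R_{t_0}=L$. On $[t_0,t_1]$, monotonicity of $\Psi$ gives $a(R_t)\ge a(1)/\sqrt{R^*}$. By (2), $r_i(t_1)\le r_i(t_0)+C\beta_i\sqrt{R^*}$. Summing yields $R^*\le L+C\sqrt{R^*}$, so $R^*\le C$.

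Under Assumption 3(2), take $\mathcal I=[1/(2L),C]$. The claims follow by compactness, with $\varsigma=0$ in the noiseless case.

Under Assumption 3(1), take $\mathcal I=[0,C]$. Differentiating the Gaussian density gives
$$\mathbb E[Z\tilde h(sZ)]=O(s^3),\qquad\frac d{ds}\mathbb E[Z\tilde h(sZ)]=\frac1s\,\mathbb E[(Z^3-2Z)\tilde h(sZ)]=O(s^2).$$
Thus $a'(R)$ is bounded near $0$, and $a(0)=\Psi'(0+)=f_0\mathbb E\chi>0$. Compactness again gives the claims. ∎

From now on $C_0=L\max_{\mathcal I}a$. The next lemma refines the coordinate-wise expansion of Xiao et al. and extends it to minibatches.

**Lemma 3.** If $\mathcal R(\theta)\in\mathcal I$, the batch gradient $g$ at $\theta$ satisfies
$$\big|\mathbb E\sigma(g)_i-a(\mathcal R(\theta))(\overline Kv)_i\big|\le C\,|(\overline Kv)_i|^3\qquad(1\le i\le d).$$

*Proof.* Let $s=\sqrt{2\mathcal R(\theta)}$. If $s=0$, both sides vanish by symmetry. Otherwise $\rho=(\overline Kv)_i/s$ is the correlation of $x_i$ and $\langle x,v\rangle$.

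Let $X\in\mathbb R^b$ collect the standardized $i$th features of the batch. The vector of residuals is $s\rho X+s\sqrt{1-\rho^2}X'-\boldsymbol\epsilon$, with $X'$ an independent standard Gaussian vector. Projecting it on $X/\|X\|$, which is independent of $\|X\|$, gives
$$\mathbb E\sigma(g)_i=m(\rho):=\mathbb E\,h\big(s(\rho\chi+\sqrt{1-\rho^2}\,Z)\big),$$
with $\chi$ and $Z$ independent. The function $m$ is odd.

In either case of Assumption 3, $h(st)$ is a linear function of $t$ plus a remainder bounded by $Cs^3(1+|t|^3)$. In the second case this holds because $s\ge c$. The linear part contributes a linear function of $\rho$ to $m$.

Let $p_\rho$ be the density of $\rho\chi+\sqrt{1-\rho^2}Z$. Condition on $\chi$ and differentiate the Gaussian density. Since $\chi$ has all moments,
$$\int(1+|t|^3)\,|\partial_\rho^jp_\rho(t)|\,dt\le C\qquad(j\le3,\ |\rho|\le1/2).$$
Taylor's theorem and oddness give $|m(\rho)-m'(0)\rho|\le Cs^3|\rho|^3$ for $|\rho|\le1/2$. The same bound holds for $|\rho|>1/2$, since the remainder contributes $O(s^3)$ to both $m(\rho)$ and $m'(0)$. Finally, $\partial_\rho p_\rho(t)|_{\rho=0}=\mathbb E\chi\cdot t\phi(t)$, so $m'(0)=\Psi(s)$ by (7). ∎

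**Lemma 4.** If $\mathcal R(\theta)\in\mathcal I$, then $\zeta=D^{1/2}\sigma(g)$ satisfies
$$\|\zeta\|^2\le n,\qquad\|\mathbb E\zeta\zeta^\top\|\le C,\qquad\|\mathbb E\zeta\zeta^\top-\Sigma\|_*\le C\sqrt n\log n.\tag{9}$$
Also $\|\Sigma\|\le C$.

*Proof.* The first bound is $\operatorname{tr}D\le n$. Let $s=\sqrt{2\mathcal R(\theta)}$ and $\rho=\overline Kv/s$, with $\rho=0$ if $s=0$. Since $D^{1/2}\overline Kv=Hw$, we have $\sum_iD_{ii}\rho_i^2\le1$.

Write $D^{-1}x^{(l)}=\rho Z_l+Y_l$. Here $Z_l$ is standard normal, $sZ_l=\langle x^{(l)},v\rangle$, and $Y_l\sim N(0,D^{-1}KD^{-1}-\rho\rho^\top)$ is independent of $Z_l$. The residual vector $\mathbf r=(sZ_l-\epsilon^{(l)})_l$ is almost surely nonzero; if $s=0$, this follows from regularity. Conditioning on $(Z_l)_l$ and $\boldsymbol\epsilon$ shows that
$$\sigma(g)\overset{\rm law}=\sigma(\rho U+Y),\qquad U=\sum_lZ_l\mathbf r_l/\|\mathbf r\|,\qquad\mathbb EU^2\le b,$$
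where $Y$ is a copy of $Y_1$ independent of $U$. If $U$ is replaced by a standard normal, the second moment of $\zeta$ becomes $\Sigma$. It therefore suffices to prove, for $S(u)=\mathbb E[\zeta\zeta^\top\mid U=u]$, that
$$\|S(u)\|\le C(1+u^2),\qquad\|S(u)-S(0)\|_*\le C(1+u^2)\sqrt n\log n.$$

The part of $\zeta$ on coordinates with $\rho_i^2>1/2$ has norm at most $\sqrt2$. Deleting it changes $\|S(u)\|^{1/2}$ by $O(1)$ and changes $S(u)$ by $O(\sqrt n)$ in trace norm. We therefore keep only the other coordinates.

Set $t_i=\rho_i/\sqrt{1-\rho_i^2}$ and $\hat Y_i=Y_i/\sqrt{1-\rho_i^2}$, where $i$ now indexes coordinates. Let $\Omega$ be the correlation matrix of $\hat Y$. Then $\sum_iD_{ii}t_i^2\le2$ and $\|D^{1/2}\Omega D^{1/2}\|\le2$.

Expand $\sigma(t+y)=\sum_{m\ge0}\alpha_m(t)\mathsf h_m(y)$ in orthonormal Hermite polynomials. We have $|\alpha_0(t)|\le|t|$, and $\alpha_m=2\phi^{(m-1)}/\sqrt{m!}$ for $m\ge1$. Fourier inversion and Stirling's formula give $\|\phi^{(m)}\|_\infty\le\mathbb E|Z|^m\le C\sqrt{m!}\,(m+1)^{-1/4}$. Hence
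$$\|\alpha_m\|_\infty\le Cm^{-3/4},\qquad\|\alpha_m'\|_\infty\le Cm^{-1/4}\qquad(m\ge1).$$

Let $V_m(u)$ have coordinates $D_{ii}^{1/2}\alpha_m(t_iu)\mathsf h_m(\hat Y_i)$. By orthogonality, $S(u)=\sum_m\mathbb EV_m(u)V_m(u)^\top$. The term $m=0$ has trace at most $2u^2$.

For $m\ge1$, the term is the Schur product $(D^{1/2}\Omega D^{1/2})\circ\Omega^{\circ(m-1)}$, multiplied on both sides by $\operatorname{diag}(\alpha_m(t_iu))$. Schur multiplication by a correlation matrix does not increase the norm of a positive semidefinite matrix. So the term has norm $O(m^{-3/2})$, which proves the first bound.

For the second, note that
$$\|V_m(u)\|_{L^2}\le C\sqrt n\,m^{-3/4},\qquad\|V_m(u)-V_m(0)\|_{L^2}\le C|u|\,m^{-1/4}.$$
By Cauchy–Schwarz, the $m$th term of $S(u)-S(0)$ has trace norm at most $C\min\{\sqrt n|u|/m,\ nm^{-3/2}\}$. Sum the first bound over $m\le n$ and the second over $m>n$. ∎

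### A.2 Bounding martingale terms

Given a measurable path $P(t)\in\mathcal I$, let $\hat r_i$ solve (2) with $a(P(t))$ in place of $a(R_t)$. We call $\hat R=\sum_i\hat r_i$ the curve *driven by* $P$. With $\tau(t)=\int_0^t\eta_ua(P(u))\,du$, variation of constants gives
$$\hat R_t=\frac12w_0^\top He^{-2\tau(t)H}w_0+\frac1{2n}\int_0^t\eta_u^2\operatorname{tr}\big(He^{-2(\tau(t)-\tau(u))H}\Sigma\big)\,du.\tag{10}$$
Such formulas appear in Marshall et al. (2024) and Kim et al. (2026). Since $0\le\hat r_i\le r_i(0)+C\beta_i$, the curves $\hat R$ and $R$ are bounded by $C$ and are $C$-Lipschitz.

Let $P_k=\mathcal R(\theta_k)$ and $\zeta_{k+1}=D^{1/2}\sigma(g_{k+1})$. Let $k_*$ be the smaller of $\lfloor Tn\rfloor$ and the first $k$ with $P_k\notin\mathcal I$. For $j<k_*$ and $k\le k_*$, put $a_j=a(P_j)$ and
$$\tau_k=\sum_{j<k}\gamma_ja_j,\qquad\mathcal E_j=\mathbb E_j\zeta_{j+1}-a_jHw_j,\qquad\mathcal D_k=\sum_{j<k}\gamma_j\big\|H^{1/2}e^{-(\tau_k-\tau_{j+1})H}\mathcal E_j\big\|.$$
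Thus $\tau_k\le C_0T$, and $\mathcal D_k$ is the accumulated drift error. The next lemma does not use Gaussianity.

**Lemma 5.** Suppose (9) holds whenever the risk lies in $\mathcal I$. Let $\mathcal V$ be a deterministic set of at most $2d$ unit vectors. With probability at least $1-\delta$, for every $k\le k_*$,
$$|P_k-R_{k/n}|\le C\Big(\frac{\ell^2}{\sqrt n}+\max_{j\le k}\mathcal D_j\Big),\tag{11}$$
and there is a vector $p_k$ with $\|p_k\|\le\mathcal D_k$ such that
$$\max_{f\in\mathcal V}\big|\big\langle f,\ H^{1/2}w_k-e^{-\tau_kH}H^{1/2}w_0+p_k\big\rangle\big|\le\frac{C\ell}{\sqrt n}.\tag{12}$$

*Proof.* Fix $\tau\in[0,C_0T+1]$ and set $\Pi_j=e^{-(\tau-\tau_j)H}$. Call $j$ active if $j<k_*$ and $\tau_{j+1}\le\tau$. This event and $\Pi_{j+1}$ are determined by the first $j$ batches. All sums below run over active indices.

We have $\|H^\alpha e^{-uH}\|\le C(1+u)^{-\alpha}$ for $0\le\alpha\le2$, and $\gamma_j\le C(\tau_{j+1}-\tau_j)\le C/n$. Comparison with an integral gives
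$$\sum_j\gamma_j\|H^{1/2}\Pi_{j+1}\|\le C\sqrt{1+T},\quad\sum_j\gamma_j\|H\Pi_{j+1}\|\le C\log(2+T),\quad\sum_j\gamma_j\|H^2\Pi_{j+1}\|\le C.\tag{13}$$

Write $\xi_{j+1}=\zeta_{j+1}-\mathbb E_j\zeta_{j+1}$, and put $X_j=H^{1/2}\Pi_jw_j$ and $\tilde X_j=H^{1/2}\Pi_{j+1}w_j$. Both vectors have norm at most $C$. Use $w_{j+1}=w_j-\gamma_j\zeta_{j+1}$, $\Pi_j=\Pi_{j+1}e^{-\gamma_ja_jH}$ and $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$. This gives
$$X_{j+1}-X_j=-\gamma_jH^{1/2}\Pi_{j+1}(\mathcal E_j+\xi_{j+1})+O\big(\gamma_j^2\|H^2\Pi_{j+1}\|\big),\tag{14}$$
$$\begin{aligned}\tfrac12\|X_{j+1}\|^2-\tfrac12\|X_j\|^2={}&-\gamma_j\big\langle\tilde X_j,H^{1/2}\Pi_{j+1}(\mathcal E_j+\xi_{j+1})\big\rangle\\&+\tfrac12\gamma_j^2\,\zeta_{j+1}^\top H\Pi_{j+1}^2\zeta_{j+1}+O\big(\gamma_j^2\|H^2\Pi_{j+1}\|\big).\end{aligned}\tag{15}$$
By (13), the remainders sum to $O(1/n)$.

Consider the martingales whose increments are
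$$\gamma_j\langle f,H^{1/2}\Pi_{j+1}\xi_{j+1}\rangle\ \ (f\in\mathcal V),\qquad\gamma_j\langle\tilde X_j,H^{1/2}\Pi_{j+1}\xi_{j+1}\rangle,$$
and the conditionally centered quadratic term of (15). By (9), each increment is at most $C/\sqrt n$ in size. Its conditional variance is at most $C\gamma_j^2\|H\Pi_{j+1}\|$, and these variances sum to at most $C\ell/n$.

Freedman's inequality states that a martingale started at $0$, with increments bounded by $\alpha$ and total conditional variance at most $V$, satisfies $\mathbb P(\max_k|M_k|\ge x)\le2e^{-x^2/(2V+2\alpha x)}$. Apply it for all $\tau$ in the grid $n^{-1}\mathbb Z\cap[0,C_0T+1]$. There are at most $Cdn(2+T)$ martingales. With probability at least $1-\delta$, all of them stay below $C\ell/\sqrt n$ in absolute value.

Work on this event. Given $k\le k_*$, choose a grid point $\tau\in[\tau_k,\tau_k+1/n]$, so that every $j<k$ is active. One step changes $\sqrt{2P_j}$ by at most $L/\sqrt n$, so $P_k\le C$ even for $k=k_*$. Summing (14) proves (12), with $p_k=\sum_{j<k}\gamma_jH^{1/2}\Pi_{j+1}\mathcal E_j$. Replacing $\tau$ by $\tau_k$ in $X_k$ and $X_0$ costs only $O(1/n)$.

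Next sum (15). By (9) and (13), replacing $\mathbb E_j\zeta_{j+1}\zeta_{j+1}^\top$ by $\Sigma$ costs $O(\ell^2/\sqrt n)$. Therefore
$$\tfrac12\|X_k\|^2=\tfrac12\|X_0\|^2+\tfrac12\sum_{j<k}\gamma_j^2\operatorname{tr}(H\Pi_{j+1}^2\Sigma)+O\big(\ell^2/\sqrt n+\mathcal D_k\big).$$
The left side is $e^{O(1/n)}P_k$. Compare the main terms on the right with (10), mode by mode. They equal $e^{O(1/n)}\hat R_{k/n}$, where $\hat R$ is driven by $P(t)=P_{\lfloor tn\rfloor}$. Hence
$$|P_k-\hat R_{k/n}|\le C(\ell^2/\sqrt n+\mathcal D_k)\qquad(k\le k_*).$$
Since $\hat R$ is Lipschitz, Lemma 6 on $[0,k/n)$ now gives (11). ∎

### A.3 Convergence of signSGD and signHSGD to signODE

*Proof of (4).* By Lemma 3, $\mathcal E_j=\Delta_jHw_j$ for a diagonal matrix $\Delta_j$ with $\|\Delta_j\|\le C\|\overline Kv_j\|_\infty^2$. For any diagonal $\Delta$,
$$\|H^{-1/2}\Delta H^{1/2}\|^2=\sup_{x\ne0}\frac{(\Delta x)^\top H\Delta x}{x^\top Hx}\le\kappa\|\Delta\|^2.$$
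To see the inequality, substitute $x=D^{1/2}Wx'$, which replaces $H$ by $WKW$, and take the infimum over $W$. Thus, for $\Pi=e^{-uH}$ with $u\ge0$,
$$\|H^{1/2}\Pi\,\mathcal E_j\|\le C\|\Delta_j\|\min\big\{\|H^{1/2}\Pi\|,\ \sqrt\kappa\,\|H\Pi\|\big\}.$$
The pathwise bounds (13), with $\tau=\tau_k$, give
$$\mathcal D_k\le C\,\Gamma\max_{j<k}\|\overline Kv_j\|_\infty^2.$$

Apply Lemma 5 with $\mathcal V=\{f_1,\dots,f_d\}$. By (6) and (12),
$$\|\overline Kv_k\|_\infty\le\iota+C_1\ell/\sqrt n+\mathcal D_k$$
for a constant $C_1$. Put $\bar\iota=2(\iota+C_1\ell/\sqrt n)$. Condition (3) ensures $C\Gamma\bar\iota\le1/2$. By induction, $\|\overline Kv_k\|_\infty\le\bar\iota$ for all $k\le k_*$. Consequently
$$\mathcal D_k\le C\Gamma\bar\iota^2\le C(\Gamma\iota^2+\ell/\sqrt n).$$

By (3), the right side of (11) is now below $1/(2L)$. So $P_{k_*}\in\mathcal I$, which forces $k_*=\lfloor Tn\rfloor$. The bound (4) follows from (11) and the Lipschitz continuity of $R$. ∎

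*Proof of (5).* Let $P(t)=\mathcal R(\Theta_t)$. Let $T'$ be the smaller of $T$ and the first time $|P(t)-R_t|$ reaches $1/(2L)$. Up to $T'$, the coefficients of (1) are locally Lipschitz and $P(t)\in\mathcal I$.

Fix a grid point $\tau$ as above. While $t\le T'$ and $\tau(t)<\tau$, put
$$M_t=He^{-2(\tau-\tau(t))H},\qquad w_t=D^{1/2}(\Theta_t-\theta_*).$$
In Itô's formula, the drift of $w_t$ cancels the derivative of $M_t$. Thus
$$d\big(\tfrac12w_t^\top M_tw_t\big)=\frac{\eta_t^2}{2n}\operatorname{tr}(M_t\Sigma)\,dt+dN_t,\qquad d\langle N\rangle_t\le\frac{C\eta_t}n\|M_t\|\,dt.$$
As in (13), the total quadratic variation is at most $C\ell/n$. Hence $\mathbb P(\sup|N|\ge x)\le2e^{-x^2n/(C\ell)}$.

Take a union bound over the grid. For each $t\le T'$, choose a grid point $\tau\in(\tau(t),\tau(t)+1/n]$ and compare with (10). With probability at least $1-\delta$, this gives $|P(t)-\hat R_t|\le C\ell/\sqrt n$ on $[0,T']$. By Lemma 6, the same bound holds for $|P(t)-R_t|$ with a larger $C$. Since $\ell\le c\sqrt n$, we conclude that $T'=T$. ∎

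### A.4 Noise whose density vanishes at zero

Suppose the noise is regular with $f_0=0$, and drop Assumption 3. Then Theorems 1 and 2 hold with $c$ replaced by $e^{-C(1+T)}$ and $C$ replaced by $e^{C(1+T)}$. This covers the remaining noise laws of Xiao et al., with their dependence on $T$ and the improved rate.

Indeed, the proof of Lemma 2 still shows that $R_t\le C$ and that $a$ is bounded and Lipschitz on $\mathcal I=[0,C]$. Lemmas 3 and 4 are unchanged. The driven curve and the sums in (13) are trivially at most $C(1+T)$, which costs only powers of $1+T$. Finally, Lemma 6 is replaced by Gronwall's inequality applied to
$$\frac d{dt}\sum_i|\hat r_i-r_i|\le C|P(t)-R_t|\le C\Big(\varepsilon+\sum_i|\hat r_i-r_i|\Big).$$

## B Risk Curve Dynamics

**Lemma 6.** Let $T'\le T$, and let $\hat R$ be driven by $P:[0,T')\to\mathcal I$. If $|P(t)-\hat R_t|\le\varepsilon$ on $[0,T')$, then $|\hat R_t-R_t|\le C\varepsilon$ on $[0,T']$.

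*Proof.* Both curves are bounded, so we may assume $\varepsilon$ is below a small constant. Abbreviate $\hat a=a(P(t))$, $a=a(R_t)$ and $X=P(t)-R_t$. Write $\hat a-a=\vartheta X$, where $|\vartheta|\le C$ and $\vartheta=0$ if $X=0$.

Split off the contribution of the initial condition by setting
$$q_i(t)=r_i(t)-r_i(0)e^{-2\lambda_i\int_0^t\eta a},$$
and define $\hat q_i$ in the same way. Then $\dot q_i=\eta\lambda_i(-2aq_i+\eta\beta_i)$ and $q_i(0)=0$. Hence $0\le q_i,\hat q_i\le C\beta_i$. These functions vanish while $\int_0^t\eta=0$ and are positive afterwards, so their square roots may be differentiated almost everywhere from then on.

Order the eigenvalues so that $\lambda_1\le\dots\le\lambda_d$. For $1\le j\le d+1$, define
$$Y_j=\sum_{i\ge j}(\hat q_i-q_i),\qquad J_j=X-Y_j,\qquad J_j^*(t)=\sup_{u\le t}|J_j(u)|,$$
$$G_j=\sum_{i\ge j}\big(\sqrt{\hat q_i}-\sqrt{q_i}\big)^2,\qquad V_j=\sum_{i\ge j}\lambda_i^{-1}\big(\sqrt{\hat q_i}-\sqrt{q_i}\big)^2.$$
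Note that $J_{d+1}=X$ and $G_j\ge\lambda_jV_j$. By Cauchy–Schwarz,
$$Y_j^2\le G_j\big(\sqrt{\hat R}+\sqrt R\big)^2\le G_j\big[(\sqrt P+\sqrt R)^2+C\sqrt\varepsilon\big].\tag{16}$$

*Step 1: an energy estimate for the modes $i\ge j$.* We use the identity
$$2(x-y)(\hat ax-ay)=(\hat a+a)(x-y)^2+(\hat a-a)(x^2-y^2).\tag{17}$$
Differentiate $V_j$ and apply (17) with $x=\sqrt{\hat q_i}$ and $y=\sqrt{q_i}$. This gives
$$\dot V_j=-\eta\Big[(\hat a+a)G_j+\vartheta Y_j^2+\eta\sum_{i\ge j}\frac{\beta_i(\sqrt{\hat q_i}-\sqrt{q_i})^2}{\sqrt{\hat q_iq_i}}+\vartheta J_jY_j\Big].$$
The third term in the bracket is at least $c\eta G_j$. If $\vartheta\ge0$, the first two terms sum to at least $cG_j$.

If $\vartheta<0$, apply (17) and (8) with $x=\sqrt P$ and $y=\sqrt R$. This yields
$$\hat a+a+\vartheta(\sqrt P+\sqrt R)^2\ge2\varsigma.$$
By (16), the first two terms then sum to at least $(2\varsigma-C\sqrt\varepsilon)G_j$.

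Recall that $\varsigma+\eta\ge c$. In both cases, the first three terms therefore sum to at least $3c_0G_j$, for a constant $0<c_0\le2\min_{\mathcal I}a$. By (16), the last term is at most $c_0G_j+CJ_j^2$ in absolute value. Hence
$$\dot V_j+c_0\lambda_j\eta V_j\le\eta\,(-c_0G_j+CJ_j^2).\tag{18}$$

*Step 2: induction along the spectrum.* Fix $t<T'$ and $j\le d$. On $[0,t]$, define the measure
$$\nu(du)=c_0\lambda_j\eta_u\,e^{-c_0\lambda_j\int_u^t\eta}\,du,$$
which has mass at most $1$. Since $V_j(0)=0$ and $V_j(t)\ge0$, integrating (18) gives $\int G_j\,d\nu\le CJ_j^*(t)^2$. As $|X|\le|J_j|+C\sqrt{G_j}$, it follows that
$$\int|X|\,d\nu\le CJ_j^*(t).$$

The $j$th mode satisfies
$$\frac d{dt}(\hat q_j-q_j)=-2\eta\lambda_j\hat a\,(\hat q_j-q_j)-2\eta\lambda_j\vartheta Xq_j.$$
Using $2\hat a\ge c_0$ and $q_j\le C\beta_j$, we obtain
$$|\hat q_j(t)-q_j(t)|\le C\beta_j\int|X|\,d\nu\le C\beta_jJ_j^*(t).$$
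Since $J_{j+1}=J_j+\hat q_j-q_j$, this shows $J_{j+1}^*\le(1+C\beta_j)J_j^*$. Multiply over $j$ and use $\sum_j\beta_j\le1/2$ to get
$$|X(t)|\le CJ_1^*(t).\tag{19}$$

*Step 3: the initial condition.* By definition,
$$J_1=(P-\hat R)+\sum_ir_i(0)\Big(e^{-2\lambda_i\int_0^t\eta\hat a}-e^{-2\lambda_i\int_0^t\eta a}\Big).$$
Let $F(t)=\sum_i\lambda_ir_i(0)e^{-c_0\lambda_i\int_0^t\eta}$. This function is nonincreasing, and $\int_0^\infty\eta F\le R_0/c_0$. The mean value theorem gives
$$|J_1(t)|\le\varepsilon+CF(t)\int_0^t\eta|X|\le\varepsilon+C\int_0^t\eta F|X|.$$
The right side is nondecreasing in $t$, so it also bounds $J_1^*(t)$. By (19) and Gronwall's inequality, $|X(t)|\le C\varepsilon\exp(C\int_0^\infty\eta F)\le C\varepsilon$. Thus $|\hat R_t-R_t|\le C\varepsilon$ for $t<T'$, and at $T'$ by continuity. ∎

## C Proof of Theorem 3

Here $w=v$ and $\dot R=\frac12-\frac2\pi\sqrt{2R}$, so $R_t\in[\pi^2/32,1/2]$. Assumption 3(2) holds with $L=4$. Put $s_k=\|v_k\|$. The update rule and the Gaussian arcsine formula give
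$$P_{k+1}-P_k=\frac1{2d}-\frac{\langle v_k,\zeta_{k+1}\rangle}d,\qquad\mathbb E_k(\zeta_{k+1})_i=\frac2\pi\arcsin\frac{(v_k)_i}{s_k}.$$

Let $k_1=\lfloor d/4\rfloor$. Let $k_0$ be the smaller of $k_1$ and the first index at which one of the following fails:
$$P_k\in[1/4,1],\qquad\|v_k\|_\infty\le1/4,\qquad\langle v_k,v_0\rangle\ge1/2.$$
For large $m_0$, Appendix A.3 with $\delta=1/d$ shows that the first two conditions hold throughout with probability at least $1-1/d$. For the third, note that $\mathbb E_k\langle v_0,\zeta_{k+1}\rangle^2\le1$. The total drift of $\langle v_k,v_0\rangle$ is thus at most $1/4$ in size, and its martingale part has variance at most $1/d$. By Doob's inequality, $\mathbb P(k_0<k_1)=O(1/d)$.

For $k<k_0$, Hölder's inequality gives $\|v_k\|_4^4\ge\langle v_k,v_0\rangle^4/m\ge1/(16m)$. For $|x|\le1/2$, we have $x^2+x^4/6\le x\arcsin x\le\pi x^2/3$. Therefore
$$\frac2\pi s_k+\frac cm\le\mathbb E_k\langle v_k,\zeta_{k+1}\rangle\le\frac23s_k.\tag{20}$$

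Up to a sign, $\langle v_k,\zeta_{k+1}\rangle$ is a Rademacher sum. Its conditional second moment is $s_k^2$ and its conditional fourth moment is at most $3s_k^4$. By (20), its conditional variance is at least $5s_k^2/9$.

Let $M=-d^{-1}\sum_{k<k_0}\langle v_k,\xi_{k+1}\rangle$. Then $\mathbb EM=0$ and $\mathbb EM^2\ge c/d$, while Burkholder's inequality gives $\mathbb EM^4\le C/d^2$. By Hölder's inequality, $\mathbb EM^-=\frac12\mathbb E|M|\ge c/\sqrt d$. The Paley–Zygmund inequality then gives $\mathbb P(M\le-c/\sqrt d)\ge c$.

On the event $k_0=k_1$, sum the increments, use (20), and subtract the ODE:
$$P_{k_1}-R_{k_1/d}\le M-\frac cm+C\max_{k\le k_1}|P_k-R_{k/d}|+\frac Cd.$$
If also $M\le-c/\sqrt d$, the maximum must be at least $c(d^{-1/2}+m^{-1})$ once $m_0$ is large. ∎

## D Proof of Theorem 4

We need a Berry–Esseen estimate at the faster rate that symmetry allows. Its proof uses the classical characteristic function method.

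**Lemma 7.** Let $\alpha_j\in\mathbb R^q$, with $q\in\{1,2\}$, satisfy $c_1I\preceq\sum_j\alpha_j\alpha_j^\top\preceq C_1I$. Put $\Lambda=\sum_j\|\alpha_j\|^4$. Let $S=\sum_jz_j\alpha_j$, and let $S'$ be centered Gaussian with the same covariance. The following hold with constants depending on $L,c_1,C_1$.

1. If $q=1$ and $\Lambda\le c$, the densities of $S$ and $S'$ differ by at most $C\Lambda$ in $C^2$ norm.
2. If $q=2$, then $\big|\mathbb E\sigma(S_1)\sigma(S_2-t)-\mathbb E\sigma(S'_1)\sigma(S'_2-t)\big|\le C\Lambda$ for all $t\in\mathbb R$.

*Proof.* The second claim is trivial unless $\Lambda\le c$, so assume this. Let $\Delta(\xi)$ be the difference of the characteristic functions of $S$ and $S'$. It is real and even.

The characteristic functions of $z_j$ and $Z$ are bounded by $(1+t^2/L)^{-1/2}$, and their derivatives are bounded by $|t|$. By symmetry and the fourth moment bound, they differ by $O(t^4)$ and their derivatives differ by $O(|t|^3)$. Replacing one factor at a time and differentiating gives
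$$|\Delta(\xi)|+\|\nabla\Delta(\xi)\|\le C\Lambda(1+\|\xi\|)^5\max_{j,k}\prod_{l\ne j,k}\Big(1+\frac{\langle\xi,\alpha_l\rangle^2}L\Big)^{-1/2}.$$
Since $\|\alpha_l\|^2\le\sqrt\Lambda$ is small, the indices $l\ne j,k$ contain nine disjoint groups, each with $\sum_l\langle\xi,\alpha_l\rangle^2\ge c_1\|\xi\|^2/10$. Each group contributes a factor at most $C/(1+\|\xi\|)$. Hence
$$|\Delta(\xi)|+\|\nabla\Delta(\xi)\|\le C\Lambda(1+\|\xi\|)^{-4}.$$
Fourier inversion proves the first claim.

For the second, use $\sigma(x)=\frac2\pi\int_0^\infty\sin(\xi x)\,d\xi/\xi$, whose partial integrals are uniformly bounded. Symmetry gives
$$\mathbb E\big[\sin(\xi_1S_1)\sin(\xi_2(S_2-t))\big]=\cos(\xi_2t)\,\mathbb E\big[\sin(\xi_1S_1)\sin(\xi_2S_2)\big],$$
and likewise for $S'$. The quantity to be bounded is therefore at most
$$\frac2{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{|\Delta(\xi_1,-\xi_2)-\Delta(\xi_1,\xi_2)|}{\xi_1\xi_2}\,d\xi_1\,d\xi_2.$$
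By evenness and the gradient bound, the numerator is at most $C\Lambda\min(\xi_1,\xi_2)(1+\max(\xi_1,\xi_2))^{-4}$. The integral is thus $O(\Lambda)$. ∎

*Proof of part 1.* When the risk lies in $\mathcal I$, the residual is almost surely nonzero. Hence $\mathbb E\zeta\zeta^\top=D^{1/2}\mathbb E[\sigma(x)\sigma(x)^\top]D^{1/2}$. For $i\ne i'$, apply Lemma 7 to $(x_i/D_{ii},x_{i'}/D_{i'i'})$. Its covariance is at least $L^{-2}I$, and $\Lambda\le C/d$. Every entry of $\mathbb E\zeta\zeta^\top-\Sigma$ is therefore $O(1/d)$, with zeros on the diagonal. Its Frobenius norm is $O(1)$, which together with $\|\Sigma\|\le C$ proves (9).

Now let $k<k_*$ and $s=\sqrt{2P_k}\ge c$. Suppose $\|\overline Kv_k\|_\infty\le s/2$. Apply Lemma 7 to $(x_i/D_{ii},\langle x,v_k\rangle/s)$, conditionally on $t=\epsilon/s$. Each coordinate of the mean update differs from its Gaussian value by $O(1/d+\|A^\top v_k\|_4^4)$. Combining this with Lemma 3 gives
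$$\|\mathcal E_k\|\le C\big(\|\overline Kv_k\|_\infty^2+d^{-1/2}+\sqrt d\,\|A^\top v_k\|_4^4\big).\tag{21}$$
Since $\lambda_{\min}(H)\ge c$, we also have $\mathcal D_{k+1}\le C\max_{j\le k}\|\mathcal E_j\|$.

Apply Lemma 5 with $\mathcal V$ consisting of the $f_i$ and the vectors $f'_j=H^{-1/2}D^{-1/2}A\mathbf e_j$. The latter are orthonormal and satisfy $\langle f'_j,H^{1/2}w\rangle=(A^\top v)_j$.

Suppose $\mathcal D_k\le d^{-1/4}$. By (12) and Assumption 4, $\|\overline Kv_k\|_\infty\le Cd^{-1/4}$. This is at most $s/2$, because $1<\ell\le cd^{1/8}$ forces $d$ to be large. Also by (12), $A^\top v_k$ is the sum of a vector of sup norm $O(\ell/\sqrt d)$ and a vector of Euclidean norm at most $d^{-1/4}$. The first of these has Euclidean norm $O(1)$, so $\|A^\top v_k\|_4^4\le C\ell^2/d$. Thus (21) gives $\|\mathcal E_k\|\le C\ell^2/\sqrt d$.

Starting from $\mathcal D_0=0$, induction yields $\mathcal D_k\le C\ell^2/\sqrt d\le d^{-1/4}$ for all $k\le k_*$. As in Appendix A.3, (11) forces $k_*=\lfloor Td\rfloor$ and proves the claim. ∎

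*Proof of part 2.* Here $\mathbb E\zeta\zeta^\top=\Sigma=H=I$, so (9) holds. Let $Y_i=\sum_{j\ne i}v_jz_j$, and recall that $\epsilon_1$ is the symmetrized noise. By symmetry of the sources,
$$\mathbb E\sigma(g)_i=\mathbb E\sigma\big(v_i|z_i|+Y_i-\epsilon_1\big).$$

Suppose the risk lies in $\mathcal I$ and $\|v\|_\infty\le c$, and put $s=\|v\|$. Lemma 7 applies to $Y_i$, which has variance $s^2-v_i^2$ and $\Lambda\le C\|v\|_\infty^2$. The density $p$ of $Y_i-\epsilon_1$ is therefore even, with
$$\|p''\|_\infty\le C,\qquad p(0)=s^{-1}\mathbb E\phi(\epsilon/s)+O(\|v\|_\infty^2).$$
Taylor's theorem gives
$$\mathbb E\sigma(g)_i=2p(0)\,\mathbb E|z_1|\,v_i+O(|v_i|^3)=\mu\,a(\mathcal R(\theta))\,v_i+O(\|v\|_\infty^2|v_i|).$$

The moment assumptions give $c\le\mu\le C$, so Lemmas 2, 5 and 6 hold with $\mu a$ in place of $a$. The last display then provides $\mathcal E_j=\Delta_jHw_j$ with $\|\Delta_j\|\le C\|v_j\|_\infty^2$, whenever $\|v_j\|_\infty\le c$. This is the only property of the drift used in the induction of Appendix A.3. Finally, $\Gamma\le\ell$ and $\iota\le L\ell/\sqrt d$. Hence (3) holds, and the right side of (4) is $O(\ell^2/\sqrt d)$. ∎
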